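# Lag order, instantaneous links and hidden confounding in structural autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal networks of time series are commonly modeled as structural vector autoregressions, with both delayed and instantaneous links. We ask when such a network is determined by second-order statistics if some of its processes are hidden. Consider a Gaussian model of order $p\ge2$ with $n$ observed processes, $m$ hidden processes that may receive feedback, and an unknown acyclic graph of $s$ instantaneous links with degrees at most $(n-2m)/4$. We show that the boundary of generic identifiability is
$$s+(p-1)m^2+\binom{m+1}{2}\le\binom n2,$$
together with a second condition, $3n\ge(p+4)m-1$, which applies only for $p=2,3,4$. If either inequality fails, a continuum of causal effects fits the data. If both hold, finitely many do. If both are strict, the data determine the reduced form of the whole system, up to a rotation of the hidden processes, and the Markov equivalence class of the instantaneous graph. Competing models may have any graph with at most $s$ instantaneous links and at most $m$ hidden processes.

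## I. Introduction

Inferring causal links from passively recorded time series is a basic task in economics, neuroscience and climate science. The usual tool is Granger causality [1], which reads the links from the best predictor of the present given the past. Two features of real data defeat this reading. Influences faster than the sampling period appear as instantaneous links, and unmeasured processes produce predictive relations between series that do not act on each other.

Several sufficient conditions for identification with hidden processes are known. Geiger et al. [2] study first-order models with no more hidden than observed processes. They identify the observed coefficients when the noise is independent and non-Gaussian. From covariances alone they obtain up to $\binom{2n}{n}$ candidates, provided that the hidden processes receive no feedback. Other results require sparse observed dynamics [3], restrictions on the hidden subnetwork [4], or an instrument [5]. Hochsprung, Runge and Gerhardus [6] allow any order and instantaneous links. Their conditions are sufficient, rely on knowledge of the graph, and also exclude feedback to the hidden processes. These works leave open how much hidden confounding the autocovariances of a structural autoregression can resolve. For static factor analysis the corresponding answer is the Ledermann bound [7], [8].

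Our first contribution is to show that the problem is ill-posed beyond an explicit boundary, which depends on the lag order and on the number of instantaneous links. For orders two, three and four, part of this boundary is invisible to parameter counting.

Our second contribution is a matching positive result under a degree bound on the instantaneous graph. It needs no non-Gaussianity, instrument, sparsity of the delayed links, or absence of feedback. For fixed $p\ge5$ and bounded degree, the number of hidden processes that can be resolved is asymptotic to $n/\sqrt{2p-1}$. For $p=2,3,4$ it is asymptotic to $3n/(p+4)$. In particular, the hidden state, of dimension $mp$, can be much larger than the observed vector. We also determine which instantaneous links can be oriented.

The proofs use several existing ideas. Comparing realizations of a spectrum through their state covariances is classical [9], and was applied to networks in [10]. The passage from local to global uniqueness follows the pattern of Connelly's stress argument in rigidity theory [11]. Checking a generic property at a parameter value where links are switched off is the method of the faithfulness theorems [12], used for dynamic networks in [13]. Our main technical step is an exact compression theorem for block Toeplitz matrices. Compression of scalar Toeplitz covariances is studied in [14].

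Section II gives the model and the required filtering facts. Section III treats ill-posedness, Section IV identifiability, and Section V orientation. The longer proofs are in the Appendix.

## II. Background and Problem Statement

**Definition 1 (Model).** Let $G$ be a directed acyclic graph on $n$ vertices, with $s$ edges and with at most $g$ neighbors per vertex. A model of order $p$ with instantaneous graph $G$ is a stable autoregression
$$
\begin{aligned}
y_t&=A_0y_t+\sum_{k=1}^p(A_ky_{t-k}+H_kx_{t-k})+\varepsilon_t,\\
x_t&=\sum_{k=1}^p(F_ky_{t-k}+E_kx_{t-k})+\eta_t .
\end{aligned}
$$
Here $y_t\in\mathbb R^n$ is observed, $x_t\in\mathbb R^m$ is hidden, and $A_0$ is supported on the edges of $G$. The noises are independent Gaussian white noises. The covariance of $\varepsilon_t$ is a positive diagonal matrix $D$, and that of $\eta_t$ is $I$.

The last condition only fixes the scale of $x$. We take $m\ge1$ for the true model and always use the stationary solution.

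Any set of entries of $A_1,\dots,A_p,F_1,\dots,F_p$ may be prescribed to be zero. "Almost every model" refers to Lebesgue measure on the remaining parameters, and our results hold for each such prescription. Thus the delayed links leaving the observed processes can form any graph. The entries of $H_k$ and $E_k$ are always free.

**Definition 2 (Reduced form).** The reduced form of a model consists of the matrices $F_k$, $E_k$ and
$$B_k=(I-A_0)^{-1}A_k,\quad C_k=(I-A_0)^{-1}H_k,\quad Q=(I-A_0)^{-1}D(I-A_0)^{-\top}.$$
Reduced forms related by a rotation $x\mapsto Ox$, with $O$ orthogonal, are regarded as equal.

The reduced form is what regression would provide if $x$ were measured. The matrix $B_1$ is the total causal effect of $y_{t-1}$ on $y_t$.

**Definition 3 (Rival).** A rival of a model is any model that gives $y$ the same law and has order at most $p$, at most $m$ hidden processes, and at most $s$ instantaneous links. Its instantaneous graph may differ from $G$. It need not be generic or respect the prescribed zeros.

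### Problem Statement: Reconstruction under Hidden Confounding

**Determine when, for almost every model, all rivals share its reduced form, and what they share of its instantaneous graph.**

### A. Matrix spaces associated with a model

Put $N=mp$ and $C=[C_1\ \cdots\ C_p]$. As $A_0$ and $D$ vary, $Q$ ranges over a manifold $\mathcal M_G$ of dimension $n+s$, since regression on parents recovers $(A_0,D)$ smoothly from $Q$. Let $\mathcal L_Q$ be its tangent space at $Q$. Note that $\mathcal L_I$ consists of the symmetric matrices supported on the diagonal and on the adjacent pairs of $G$.

Let $\mathcal T$ be the space of symmetric $N\times N$ block Toeplitz matrices with $m\times m$ blocks. Its dimension is
$$d=(p-1)m^2+\binom{m+1}2=mN-\binom m2 .$$
We pair symmetric matrices by the trace of their product.

**Definition 4 (Ambiguities and stresses).** The spaces of ambiguities and of stresses are, respectively,
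$$\mathcal N(C,Q)=\{\Delta\in\mathcal T: C\Delta C^\top\in\mathcal L_Q\},\qquad 
\mathcal S(C,Q)=(C\mathcal TC^\top+\mathcal L_Q)^\perp .$$

**Definition 5 (Margin).** The margin is $\sigma=\min(\sigma_1,\sigma_2)$, where
$$\sigma_1=\binom n2-s-d,\qquad 
\sigma_2=\begin{cases}3n-(p+4)m+1,&p\in\{2,3,4\},\\+\infty,&\text{otherwise.}\end{cases}$$

### B. Prediction from the observed past

Let $\xi_t=(x_t,\dots,x_{t-p+1})$. Let $E$ be the companion matrix with first block row $[E_1\ \cdots\ E_p]$, and put $J=[I\ 0\ \cdots\ 0]^\top$ and $M=JJ^\top$. Write $z$ for the delay operator, $B(z)=\sum_kB_kz^k$ and $F(z)=\sum_kF_kz^k$. Then
$$y_t=B(z)y_t+C\xi_{t-1}+(I-A_0)^{-1}\varepsilon_t,\qquad \xi_t=E\xi_{t-1}+JF(z)y_t+J\eta_t .$$

Let $\hat\xi_t$ be the projection of $\xi_t$ on $(y_\tau)_{\tau\le t}$, and let $P$ be the covariance of its error. Let $\nu_t$ be the innovation of $y$, with covariance $\Sigma$. Projecting on $\nu_t$ gives the Kalman relations
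$$\Sigma=Q+CPC^\top,\qquad K\Sigma=EPC^\top,\qquad P=EPE^\top-K\Sigma K^\top+M. \tag{1}$$
With $\Gamma=E-KC$, the last relation reads $P=\Gamma P\Gamma^\top+KQK^\top+M$. Hence a left eigenvector of $\Gamma$ with eigenvalue of modulus at least one would annihilate $K$ and $J$. This contradicts the controllability of $(E,J)$, so $\Gamma$ is stable.

The filter is $\hat\xi_t=\Gamma\hat\xi_{t-1}+R(z)y_t$, where $R(z)=\sum_{i=0}^pR_iz^i=JF(z)+K(I-B(z))$. Therefore $\nu=W(z)y$ with
$$W(z)=I-B(z)-zC(I-z\Gamma)^{-1}R(z). \tag{2}$$
The spectral density of $y$ is positive definite, so the law of $y$ and the pair $(W,\Sigma)$ determine each other. With $V=\sum_i\Gamma^{p-i}R_i$, the coefficients of $W$ satisfy
$$W_1=-B_1-CK,\qquad W_{p+1+k}=-C\Gamma^kV\quad(k\ge0). \tag{3}$$

We will need arbitrary coordinates for the hidden state.

**Definition 6 (Core).** A core is a quadruple $h=(C,E,Q,M)$ such that:

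- $(C,E)$ is observable and $Q\in\mathcal M_G$;
- $M=JJ^\top$ for some $N\times m$ matrix $J$ with $[J\ EJ\ \cdots\ E^{p-1}J]$ invertible.

The cores form a manifold $\mathcal H_G$, whose dimension is $s$ plus a function of $(n,m,p)$. An invertible matrix $T$ maps $h$ to the *similar* core $(CT^{-1},TET^{-1},Q,TMT^\top)$. A core is *companion* if $E$ and $J$ have the special form above.

For every core, (1) has a unique positive semidefinite solution $P$, and the resulting $\Gamma$ is stable [15]. We may therefore define
$$\phi(h)=(C,\Gamma,\Sigma).$$

**Lemma II.1.**

(a) For a fixed companion core, $(B,F)\mapsto(W_1,\dots,W_p,V)$ is an affine bijection.

(b) For almost every model, $h=(C,E,Q,M)$ is a core and the following holds. Every rival has exactly $m$ hidden processes. If its instantaneous graph is $G'$, its quadruple is similar to some $h'\in\mathcal H_{G'}$ with $\phi(h')=\phi(h)$. Rivals with the same $h'$ have the same reduced form.

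**Lemma II.2.** The map $\phi$ is smooth. At a companion core, the variation $\Delta=\delta P$ identifies $\ker d\phi$ with $\mathcal N(C,Q)$. Along such a direction, $\delta K=E\Delta C^\top Q^{-1}$.

*Proofs.* See Appendix A. ∎

## III. Ill-posedness of the problem for a negative margin

Ambiguities are infinitesimal by definition. We first show that they correspond to actual models with different causal effects.

**Proposition III.1.** Suppose that $\mathcal N(C,Q)\ne0$ for all real $C$ and all $Q\in\mathcal M_G$. Then almost every model has a continuum of rivals with instantaneous graph $G$ and pairwise different $B_1$.

*Proof.* See Appendix B. ∎

**Theorem III.2.** If $\sigma<0$, then, for any $G$, almost every model has a continuum of rivals with pairwise different $B_1$.

*Proof.* We verify the hypothesis of Proposition III.1. If $\sigma_1<0$, then $\dim\mathcal T$ exceeds the codimension of $\mathcal L_Q$, and we are done.

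Suppose that $\sigma_1\ge0>\sigma_2$. Then $p\in\{2,3,4\}$ and
$$N-n\ge k:=\left\lceil\frac{2N-4m+2}{3}\right\rceil .$$
Substituting $N=2m,3m,4m$ shows that $2k\le N-m+1$, except when $(m,p)$ is $(1,3)$ or $(2,4)$. In these two cases $n\le1$ and $n\le4$ respectively, which contradicts $\sigma_1\ge0$.

Choose a $k$-dimensional subspace $\mathcal K\subseteq\ker C$. The matrices $vw^\top+wv^\top$, with $v\in\mathcal K$ and $w\in\mathbb R^N$, span a space $\mathcal V$ of dimension $kN-\binom k2$. Every $\Delta\in\mathcal V$ satisfies $C\Delta C^\top=0$.

Let $\alpha,\beta:\mathbb R^N\to\mathbb R^{N-m}$ delete the first and the last block. A symmetric $\Delta$ is block Toeplitz exactly when $\alpha\Delta\alpha^\top-\beta\Delta\beta^\top=0$. For $\Delta\in\mathcal V$, this difference is a sum of symmetric products with one factor in $\alpha\mathcal K+\beta\mathcal K$. The function $i\mapsto i(N-m)-\binom i2$ is nondecreasing on the integers $0\le i\le N-m+1$. So these products span at most $2k(N-m)-\binom{2k}2$ dimensions, and
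$$\dim(\mathcal V\cap\mathcal T)\ge kN-\binom k2-2k(N-m)+\binom{2k}2=\frac k2(3k-2N+4m-1)>0. \qquad∎$$

**Example III.3.** For $(n,m,p,s)=(13,7,2,0)$ we have $\sigma_1=1$ and $\sigma_2=-2$. There are 78 linear constraints on the 77 dimensions of $\mathcal T$, and the problem is nevertheless ill-posed.

**Example III.4.** A converse to Theorem III.2 needs some condition on $G$. Let $m\ge2$, and let $G$ be complete on $n-m+1$ vertices, with the other $m-1$ vertices isolated. There is $v\ne0$ such that $(C_1+\dots+C_p)v$ vanishes on the isolated vertices. The matrix whose blocks all equal $vv^\top$ is then an ambiguity. Yet $\sigma>0$ for large $n$.

## IV. Identifiability

We first reduce identifiability to linear algebra at a single parameter value. We then solve the resulting linear problem.

### A. A linear test

**Proposition IV.1.** Suppose that $\mathcal N(C,Q)=0$ for some $Q\in\mathcal M_G$ and some real or complex $C$. In the complex case all spaces are complexified.

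(a) For almost every model, the rivals have finitely many reduced forms.

(b) If, at the same point, the matrices in $\mathcal S(C,Q)$ have no common nonzero null vector, then for almost every model all rivals have its reduced form.

*Proof.* See Appendix C. ∎

For every graph and every order, Propositions III.1 and IV.1(a) give a necessary and sufficient test for identifiability up to finitely many candidates. The test involves only the true graph, although the conclusion covers rivals with other graphs. It is easy to apply when the hidden state is small.

**Proposition IV.2.** If $p\ge1$ and $mp+g\le n-2$, then for almost every model all rivals have its reduced form.

*Proof.* Take $Q=I$, and take $C$ with rows $c_i^\top$ of which any $N$ are independent. Fix $i$. Suppose that $c_j^\top\Delta c_l=0$ for all pairs of distinct non-adjacent vertices $j,l\ne i$. Then each $\Delta c_j$ with $j\neq i$ is orthogonal to at least $n-2-g\ge N$ rows. Hence $\Delta c_j=0$ for all $j\ne i$, and $\Delta=0$.

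These functionals therefore span the dual of $\mathcal T$, and $\mathcal N(C,I)=0$. If $j\neq i$ is not adjacent to $i$, expressing $c_i^\top\Delta c_j$ through them gives a stress whose $i$-th row is the $j$-th unit vector. Every $j$ has a non-neighbor, so Proposition IV.1(b) applies. ∎

### B. The exact boundary

The preceding argument fails as soon as $mp\ge n$. The Toeplitz structure allows us to go all the way to the boundary of Theorem III.2.

**Theorem IV.3.** Let $p\ge2$ and $4g\le n-2m$. For almost every model:

(a) if $\sigma<0$, its rivals have a continuum of values of $B_1$;

(b) if $\sigma=0$, its rivals have finitely many reduced forms;

(c) if $\sigma>0$, all its rivals have its reduced form.

*Proof.* Part (a) is Theorem III.2. We outline (b) and (c) here, and give the complete proof in Appendix D.

We apply Proposition IV.1 at $Q=I$, where the instantaneous links are switched off. Block Toeplitz matrices of rank $r$ form a set of dimension at most $mr$, with a correction when $r$ is close to $N$. For a fixed $\Delta$, we count the conditions that $C\Delta C^\top\in\mathcal L_I$ imposes on $C$. When $\sigma\ge0$, comparing the two counts shows that a generic $C$ has no ambiguity. When $\sigma>0$ the comparison is strict, and this forces the existence of a nonsingular stress. ∎

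## V. Orientation of the instantaneous links

Once $Q$ is determined, the instantaneous graph can be studied as a static model. Two acyclic graphs are *Markov equivalent* if they have the same $d$-separations, or equivalently the same adjacencies and unshielded colliders. For almost every $(A_0,D)$, the conditional independences of a Gaussian vector with covariance $Q$ are exactly the $d$-separations of $G$ [16].

**Corollary V.1.** Assume the hypotheses of Theorem IV.3(c) or of Proposition IV.2. For almost every model, the instantaneous graphs of its rivals are exactly the graphs Markov equivalent to $G$. A rival with graph $G$ has the same $A_0,\dots,A_p$ and $D$.

*Proof.* We use the usual argument for sparsest graphs [17]. A rival with graph $G'$ has the same $Q$, so every $d$-separation of $G'$ holds in $G$. Pairs that are non-adjacent in $G'$ are thus non-adjacent in $G$. Since $G'$ has at most $s$ edges, the adjacencies coincide.

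For an unshielded triple $i-k-j$, take a set that separates $i$ and $j$ in $G'$, and hence in $G$. In either graph, $k$ is a collider exactly when it is outside this set. So the graphs are Markov equivalent.

Conversely, a Markov equivalent $G'$ has $\mathcal M_{G'}=\mathcal M_G$, and so realizes the same reduced form. Finally, $G$ and $Q$ determine $(A_0,D)$, and $A_k=(I-A_0)B_k$. ∎

**Example V.2.** Take $n=20$, $p=10$, and any instantaneous graph of degree at most three, so that $s\le30$. With $m=4$ hidden processes, $\sigma\ge190-30-154>0$. The reduced form and the equivalence class are then generically determined, although the hidden state has dimension 40. With $m=5$ the problem is ill-posed, even without instantaneous links.

For $n=20$ and $s=0$, the table gives the largest $m$ for which the reduced form is generically unique. Every larger $m$ gives a continuum.

| Order $p$ | 2 | 3 | 5 | 10 | 20 |
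|---|---|---|---|---|---|
| Largest $m$ | 10 | 8 | 6 | 4 | 3 |

## VI. Conclusion

We determined how much hidden confounding the autocovariances of a higher-order structural autoregression can resolve, under a degree bound on its instantaneous graph. With a positive margin, hiding $x$ loses only a rotation of its coordinates. With a negative margin, even the one-step effects are undetermined.

Some questions remain. At margin zero we prove finiteness and do not decide uniqueness. Outside the degree bound we have an exact linear test for finiteness, but no closed formula. The links to and from hidden processes are assumed to be delayed, and the coefficients $H_k,E_k$ are assumed generic. Estimation from finite samples is not addressed.

## VII. Appendix

We use the following facts on semialgebraic sets [18]. Such a subset of a manifold has measure zero if and only if it has empty interior. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map is $C^1$ on a dense open set. If all its fibers have the same dimension, the dimension of its domain is that of a fiber plus that of its image. The map $\phi$ is semialgebraic, because $P$ is the unique positive semidefinite solution of (1).

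### A. Proofs of Lemmas II.1 and II.2

**Companion coordinates.** Given a core, define the $m\times N$ matrix $\lambda$ by $\lambda E^kJ=0$ for $0\le k<p-1$ and $\lambda E^{p-1}J=I$. Let $T$ have block rows $\lambda E^{p-1},\dots,\lambda$. Then $T[J\ \cdots\ E^{p-1}J]$ is block triangular with identity diagonal. So $T$ is invertible, and it maps the core to a companion core.

Near a companion core, $J$ and $T$ can be chosen smoothly, with $T=I$ at that core. Consequently:

> $(\ast)$ A similarity-invariant semialgebraic subset of $\mathcal H_G$ has measure zero if and only if its companion cores have measure zero among all companion cores.

Suppose now that $T$ relates two companion cores, with $E'=TET^{-1}$. From $TMT^\top=M$ we get $TJ=JO$ with $O$ orthogonal. Both cores have $\lambda=[0\ \cdots\ 0\ I]$, and the defining property of $\lambda$ gives $\lambda T=O\lambda$. For $0\le k<p$, the matrices $\lambda E^k=\lambda E'^k$ are the block rows of the identity, and $\lambda E'^kT=O\lambda E^k$. Hence $T=I_p\otimes O$, which is a rotation of $x$.

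**Proof of Lemma II.1(a).** Both spaces have dimension $pn^2+Nn$, so it suffices to prove injectivity. Suppose that a difference $(\delta B,\delta F)$ leaves $(W_1,\dots,W_p,V)$ unchanged. By (3), it leaves $W$ unchanged. Put
$$X(z)=(I-z\Gamma)^{-1}(J\delta F(z)-K\delta B(z)).$$
Then $X_0=0$, and (2) gives $\delta B=-zCX$. It follows that $(I-zE)X=J\delta F$.

For $k\ge p$ we thus have $X_k=E^{k-p}X_p$ and $CX_k=0$. Observability gives $X_p=0$. By the companion structure, the blocks of $X_p$ are the top blocks of $X_p,\dots,X_1$, and every block of an earlier $X_k$ is one of these or is zero. Hence $X=0$, and $\delta B=\delta F=0$. ∎

**Proof of Lemma II.1(b).** For almost every companion $E$, the eigenvalues are simple and nonzero, and no product of two of them, equal or not, is one. For each left eigenvector, $w^\top E=\gamma w^\top$, controllability gives $Mw\ne0$. For almost every $C$, the pair $(C,E)$ is therefore observable and
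$$C(I-\gamma E)^{-1}Mw\ne0\quad\text{for all such }(\gamma,w). \tag{4}$$

We claim that $(\Gamma,K)$ is then controllable. Otherwise a left eigenvector $w$ of $\Gamma$ satisfies $w^\top K=0$. It is then a left eigenvector of $E$, with eigenvalue $\gamma\ne0$. By (1), $CPw=0$ and $Pw=\gamma EPw+Mw$. This contradicts (4).

Moreover, $\Gamma=E(I-PC^\top\Sigma^{-1}C)$ has determinant $\det E\,\det Q/\det\Sigma\ne0$. At $B=F=0$ we have $V=\Gamma^pK$, so $(\Gamma,V)$ is controllable there. For a fixed core, $V$ is affine in $(A_1,\dots,A_p,F_1,\dots,F_p)$. Some minor of the controllability matrix is thus a nonzero polynomial on every coordinate subspace of these parameters. By Fubini's theorem, $(\Gamma,V)$ is controllable for almost every model. Also, $(C,\Gamma)$ is observable, because $(C,E)$ is.

We now use the minimal realization theorem [9]: any triple with the same products $C\Gamma^kV$ as a controllable and observable triple of dimension $N$ has dimension at least $N$, and is similar to it if equality holds. Pad a rival to order $p$ with zeros. By (3), it provides such a triple of dimension $m'p\le N$. So $m'=m$, and the similarity maps its quadruple to a core $h'$ with $\phi(h')=\phi(h)$.

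Two rivals with the same $h'$ have similar companion cores. After a rotation of $x$ these cores are equal. The rivals have the same $W$, hence the same $V$ by observability, and hence the same $(B,F)$ by part (a). ∎

**Proof of Lemma II.2.** The derivative of the Riccati equation in (1) with respect to $P$ is $\Delta\mapsto\Delta-\Gamma\Delta\Gamma^\top$, which is invertible. By the implicit function theorem, $h\mapsto(C,\Gamma,\Sigma,P)$ extends smoothly to all nearby quadruples with $Q$ and $M$ symmetric. On nearby cores the continued solution is the positive semidefinite one, since $\Gamma$ remains stable.

This map has the left inverse
$$Q=\Sigma-CPC^\top,\quad K=\Gamma PC^\top Q^{-1},\quad E=\Gamma+KC,\quad M=P-EP\Gamma^\top. \tag{5}$$
The dimensions agree, so it is a local diffeomorphism. Differentiating (5) with $(C,\Gamma,\Sigma)$ fixed and $\delta P=\Delta$ gives
$$\delta Q=-C\Delta C^\top,\qquad\delta K=E\Delta C^\top Q^{-1},\qquad\delta M=\Delta-E\Delta E^\top .$$
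This direction is tangent to $\mathcal H_G$ exactly when $C\Delta C^\top\in\mathcal L_Q$ and $\Delta$ belongs to
$$\mathcal T_h=\{\Delta=\Delta^\top:\ \Delta-E\Delta E^\top\text{ is tangent at }M\text{ to the symmetric matrices of rank }m\}.$$
At a companion core, tangency means that the lower right $(N-m)\times(N-m)$ block vanishes. This says that $\Delta$ is block Toeplitz, so $\mathcal T_h=\mathcal T$. ∎

For a general core we define $\mathcal N$ and $\mathcal S$ with $\mathcal T_h$ in place of $\mathcal T$. A similarity maps $\mathcal T_h$ to $T\mathcal T_hT^\top$, so it preserves $\mathcal S$ and $\dim\mathcal N$.

### B. Proof of Proposition III.1

We first show that almost every $(C,Q)$ has an ambiguity with $C\Delta\ne0$. Suppose that $0\ne\Delta\in\mathcal N(C,Q)$ and $C\Delta=0$. Let $v$ be a column of $(I-A_0)^{-1}$. Varying one noise variance shows that $vv^\top\in\mathcal L_Q$. Choose $w$ with $\Delta w\ne0$, and put $C_\tau=C+\tau vw^\top$. For $\tau\ne0$,
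$$C_\tau\Delta\ne0,\qquad C_\tau\Delta C_\tau^\top=\tau^2(w^\top\Delta w)vv^\top\in\mathcal L_Q .$$
The desired pairs thus form a dense semialgebraic set, which has full measure.

Fix such a pair, with first block $C_1\ne0$, and such a $\Delta$. The matrix $CE\Delta C^\top$ is affine in $E_1,\dots,E_p$, with nonzero linear part $C_1[E_1\ \cdots\ E_p]\Delta C^\top$. It is therefore nonzero for almost every $E$.

The rank of $d\phi$ is locally constant on a dense open semialgebraic set that is invariant under similarity. By $(\ast)$, this set contains the core $h$ of almost every model. The constant rank theorem and Lemma II.2 give a curve of cores $h_\tau$ through $h$, along which $\phi$ is constant and whose initial velocity has $\delta P=\Delta$.

Bring $h_\tau$ to companion form by a smooth $T_\tau$ with $T_0=I$. By Lemma II.1(a), there are $(B,F)$, depending smoothly on $\tau$, that produce $(W_1,\dots,W_p,T_\tau V)$. For small $\tau$ the resulting model is stable. It has the same $(W,\Sigma)$, so it is a rival. The product $CK$ is invariant under similarity, so (3) and Lemma II.2 give
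$$\frac{dB_1}{d\tau}\Big|_{\tau=0}=-CE\Delta C^\top Q^{-1}\ne0. \qquad∎$$

### C. Proof of Proposition IV.1

**From one point to almost all.** The linear map $(\Delta,\delta A_0,\delta D)\mapsto C\Delta C^\top+\delta Q$, with $\Delta\in\mathcal T$, has coefficients polynomial in $(C,A_0,D)$. It is injective exactly when $\mathcal N=0$, and $\mathcal S$ is the annihilator of its range.

Choose a maximal minor that is nonzero at the given point. Wherever it is nonzero, Cramer's rule gives a basis of $\mathcal S$ that is rational in the parameters. Absence of a common null vector means that the stacked basis matrices have a nonzero $n\times n$ minor. Each hypothesis therefore holds for almost all real parameters. By $(\ast)$, it holds on a dense open semialgebraic set $\mathcal U\subseteq\mathcal H_G$. By Lemma II.2, $\phi$ is an immersion on $\mathcal U$.

There are finitely many graphs $G'$ with at most $s$ edges, so we may fix one. Note that $\dim\mathcal H_{G'}\le\dim\mathcal H_G$.

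**Part (a).** The values of $\phi$ with an infinite fiber in $\mathcal H_{G'}$ form a semialgebraic set of dimension less than $\dim\mathcal H_{G'}$. Its preimage in $\mathcal U$ has no larger dimension, so it has measure zero. Apply $(\ast)$ and Lemma II.1(b).

**Part (b).** By $(\ast)$ and Lemma II.1(b), it suffices to exclude the following: on an open subset of $\mathcal U$, every $h$ has a partner $h'\in\mathcal H_{G'}$ with $h'\ne h$ and $\phi(h')=\phi(h)$.

Suppose that this happens. On a smaller open set, choose $h'$ as a $C^1$ function of $h$. Since $d\phi$ is injective at $h$, the derivative of this function is injective. By the inequality of dimensions, the function is a local diffeomorphism. We may therefore regard $h\in\mathcal U$ as a function of $h'=(C,E',Q',M')$, where $h'$ varies freely in an open subset of $\mathcal H_{G'}$.

Put $\Delta=P-P'$ and $L=K-K'$. By (5), $\Delta\ne0$. We claim that
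$$Q=Q'-C\Delta C^\top,\qquad E=E'+LC,\qquad LQ'=E\Delta C^\top, \tag{6}$$
$$M=M'+\Delta-E\Delta E^\top+LQ'L^\top. \tag{7}$$
The first two identities hold because $\Sigma$ and $\Gamma$ are shared. The third follows from
$$L\Sigma=EPC^\top-E'P'C^\top=E\Delta C^\top+LCP'C^\top .$$
For (7), expand $E=E'+LC$ and use (1) to obtain
$$EP'E^\top=E'P'E'^\top+K\Sigma K^\top-K'\Sigma K'^\top-LQ'L^\top .$$
Then subtract the two Riccati equations.

Now vary $h'$ in the direction given by an arbitrary $\delta C$ and
$$\delta E'=-L\,\delta C,\qquad\delta Q'=0,\qquad\delta M'=0 .$$
By (6), $\delta E=\delta L\,C$. In the derivative of (7), the terms containing $\delta L$ are $\delta L\,(Q'L^\top-C\Delta E^\top)$ and its transpose. These vanish by (6). Thus $\delta M=\delta\Delta-E\,\delta\Delta\,E^\top$, which shows that $\delta\Delta\in\mathcal T_h$.

The first identity of (6) gives
$$C\,\delta\Delta\,C^\top+\delta C\,\Delta C^\top+C\Delta\,\delta C^\top=-\delta Q\in\mathcal L_Q. \tag{8}$$
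Pairing (8) with a stress $\Omega$ at $h$ yields $\operatorname{tr}(\Omega C\Delta\,\delta C^\top)=0$. Since $\delta C$ is arbitrary, $\Omega C\Delta=0$. The stresses have no common null vector, so $C\Delta=0$. This holds throughout the open set.

Relation (8) now says that $\delta\Delta$ is an ambiguity at $h$, so $\delta\Delta=0$. Differentiating $C\Delta=0$ in the same direction gives $\delta C\,\Delta=0$ for every $\delta C$. Hence $\Delta=0$, a contradiction. ∎

### D. Proof of Theorem IV.3

We work over $\mathbb C$, with symmetric bilinear forms and complex dimensions. Recall that the totally isotropic $j$-dimensional subspaces of a nondegenerate $q$-dimensional space exist exactly when $2j\le q$. They form a variety of dimension $j(q-j)-\binom{j+1}2$.

**Lemma VII.1.** The matrices of rank $r$ in $\mathcal T$ form a set of dimension at most
$$f(r)=mr-\binom t2,\qquad t=\max(0,r-N+m).$$

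*Proof.* Write such a matrix as $U^\top U$, where $U=[U_1\ \cdots\ U_p]$ is $r\times N$ of rank $r$. The factor $U$ is unique up to the free action of the orthogonal group, which has dimension $\binom r2$. Let $\mathcal F$ be the set of all these factors. We must show that $\dim\mathcal F\le\binom r2+f(r)$.

Equip $\mathbb C^r\oplus\mathbb C^r$ with the form $\langle(v,v'),(w,w')\rangle=v^\top w-v'^\top w'$. The Toeplitz condition says that the $N-m$ columns of the stacked matrices $\begin{bmatrix}U_i\\U_{i+1}\end{bmatrix}$, $1\le i<p$, span a totally isotropic subspace. Its dimension is at most $\min(r,N-m)=r-t$. The maximal isotropic subspaces $\Lambda$ that contain it therefore form a nonempty family of dimension at least $\binom t2$. All maximal isotropic subspaces form a family of dimension $\binom r2$.

Fix a $\Lambda$ that occurs for some $U\in\mathcal F$. Consider the conditions
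$$(w_i,w_{i+1})\in\Lambda,\qquad1\le i<p, \tag{9}$$
on $w_1,\dots,w_p\in\mathbb C^r$. Since $\Lambda=\Lambda^\perp$, these are $(p-1)r$ linear equations. We show that they are independent.

A dependence consists of pairs $(v_i,v_i')\in\Lambda$ such that $\sum_i(v_i^\top w_i-v_i'^\top w_{i+1})$ vanishes identically. This means that $v_1=0$, $v_i'=v_{i+1}$ for $i<p-1$, and $v'_{p-1}=0$. Set $v_i=0$ for all integers $i\notin\{2,\dots,p-1\}$. Then $(v_i,v_{i+1})\in\Lambda$ for every integer $i$.

Isotropy gives $v_i^\top U_l=v_{i+1}^\top U_{l+1}$ for $1\le l<p$. Hence, for every $1\le l\le p$,
$$v_i^\top U_l=v_{i-l+1}^\top U_1=v_{i-l+p}^\top U_p .$$
The last two indices of $v$ differ by $p-1$, so one of these two vectors is zero. Thus $v_i^\top U=0$, and $v_i=0$ because $U$ has rank $r$.

The solutions of (9) therefore form a space of dimension $r$. A factor compatible with $\Lambda$ consists of $m$ such solutions. Counting the pairs $(U,\Lambda)$ gives $\dim\mathcal F+\binom t2\le\binom r2+mr$. ∎

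The function $f$ is increasing on $\{0,\dots,N\}$, and direct substitution gives
$$f(N-a)=d-\binom{a+1}2\qquad(0\le a\le m). \tag{10}$$

From now on assume $p\ge2$, $4g\le n-2m$ and $\sigma\ge0$. Let $\mathcal C$ be the set of $n\times N$ matrices of rank $\min(n,N)$, and put
$$\mathcal I=\{(C,\Delta)\in\mathcal C\times\mathcal T:\ \Delta\ne0,\ C\Delta C^\top\in\mathcal L_I\}.$$

**Lemma VII.2.** We have $\dim\mathcal I\le nN$, with strict inequality if $\sigma>0$.

*Proof.* Partition $\mathcal I$ according to
$$r=\operatorname{rank}\Delta,\qquad w=\operatorname{rank}C\Delta,\qquad\rho=\operatorname{rank}C\Delta C^\top .$$
Put $j=w-\rho$, $u=r-\rho-2j$ and $a=n-w$.

Fix $\Delta=U^\top U$ and a symmetric matrix $S$ of rank $\rho$. The map $C\mapsto Y=CU^\top$ is a linear surjection onto the $n\times r$ matrices. We count the $Y$ of rank $w$ with $YY^\top=S$. By congruence, we may take $S=\operatorname{diag}(I_\rho,0)$.

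The first $\rho$ rows of $Y$ are orthonormal, which leaves $\rho r-\binom{\rho+1}2$ parameters. The other rows span a totally isotropic $j$-dimensional subspace of their orthogonal complement. This forces $u\ge0$, and leaves $j(r-\rho-j)-\binom{j+1}2+(n-\rho)j$ parameters. Subtracting from $nr$, the admissible $C$ have codimension at least
$$c=aw+\binom{w+1}2+au=\binom{n+1}2-\binom{a+1}2+au .$$

A symmetric matrix of rank $\rho$ has a nonsingular principal submatrix of size $\rho$, and it is determined by the corresponding rows. So the matrices of rank $\rho$ in $\mathcal L_I$ form a set of dimension at most
$$\ell=\min\{n+s,\ (g+1)\rho\}.$$
The part of $\mathcal I$ under consideration thus has dimension at most $nN-e$, where
$$e=c-f(r)-\ell .$$
We show that $e\ge0$, and that $e>0$ if $\sigma>0$. Since $r\ge1$, at least one of $\rho,j,u$ is positive.

*Case 1: $n>N$.* The matrix $C$ is injective, so $\rho=w=r\le n-1$ and $u=0$. Using $f(r)\le mr$ and $n>2m$,
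$$e\ge r\Big(n-\frac{r-1}2-m-g-1\Big)\ge r\Big(\frac n2-m-g\Big)>0 .$$

In the remaining cases $n\le N$. Then $n=\operatorname{rank}C\le w+N-r$, so
$$a\le N-r,\qquad j+u\le N-n. \tag{11}$$

*Case 2: $a\le m$.* By (10) and (11), $f(r)\le d-\binom{a+1}2$. Hence
$$e\ge\binom{n+1}2-d-(n+s)=\sigma_1 .$$

*Case 3: $a>m$ and $p\ge5$.* We have $c=w(n+a+1)/2+au$. Using $a\ge m+1$, $f(r)\le m(\rho+2j+u)$ and $\ell\le(g+1)\rho$,
$$2e\ge\rho(n-m-2g)+j(n-3m+2)+2u .$$
From $\sigma_1\ge0$ we get $n(n-1)\ge9m^2+m$, so $n>3m$. All three coefficients are positive, and $e>0$.

*Case 4: $a>m$ and $p\le4$.* We write instead
$$c=\frac{\rho(a+n-j+1)}2+\frac{j(2n-j+1)}2+au .$$
The same three bounds, together with $j\le N-n$, give
$$2e\ge\rho(n-m-j-2g)+j\sigma_2+2u .$$
The coefficient of $\rho$ is an integer, and it is at least
$$2n-N-m-\frac{n-2m}2=\frac{\sigma_2-1+4m-N}2\ge-\frac12 .$$
It is therefore nonnegative, and $e\ge0$. If $j=0$, this coefficient is positive and $e>0$. If $j>0$ and $\sigma_2>0$, then again $e>0$. ∎

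**Proof of Theorem IV.3(b).** The nonempty fibers of $\mathcal I\to\mathcal C$ have dimension at least one, because $\Delta$ can be rescaled. By Lemma VII.2, the image has dimension less than $nN$. So $\mathcal N(C,I)=0$ for some $C$, and Proposition IV.1(a) applies. ∎

**Proof of Theorem IV.3(c).** Consider
$$\mathcal X=\{(C,\Omega)\in\mathcal C\times\mathcal L_I^\perp:\ \det\Omega\ne0,\ C^\top\Omega C\in\mathcal T^\perp\}.$$
For each such pair, $\Omega$ is a nonsingular stress at $(C,I)$. By Proposition IV.1(b), it suffices to find a pair in $\mathcal X$ with $\mathcal N(C,I)=0$.

We first show that $\mathcal X$ is nonempty. We have $n\ge3$, and the graph of non-adjacent pairs of $G$ has minimum degree at least $n-1-g\ge n/2$. By Dirac's theorem [19], any such graph has a Hamiltonian cycle. Let $\Omega$ be the adjacency matrix of this cycle if $n$ is odd, and of a perfect matching in it if $n$ is even. Then $\Omega\in\mathcal L_I^\perp$, and its determinant is $2$ or $\pm1$.

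Next, $n_0=\min(n,N)$ is a sum of at most $m$ integers from $\{2,\dots,p\}$. For $p=2$ this holds because $n_0=2m$. For $p\ge3$, one can use $\lceil n_0/p\rceil$ summands. Assign the summands to distinct hidden coordinates. Among the $p$ diagonal positions of each such coordinate, place as many nonzero numbers as its summand, with sum zero. This gives a diagonal matrix of rank $n_0$ in $\mathcal T^\perp$. Complex symmetric forms are classified by rank, so this matrix equals $C^\top\Omega C$ for some $C\in\mathcal C$.

Thus $\mathcal X$ is nonempty. It is defined by $d$ equations in a Zariski open subset of an affine space of dimension $nN+\binom n2-s$. Hence
$$\dim\mathcal X\ge nN+\sigma_1 .$$

Let $\mathcal C_i$ be the set of $C\in\mathcal C$ with $\dim\mathcal N(C,I)=i$. Over $\mathcal C_i$, the space of stresses has dimension $\sigma_1+i$. For $i\ge1$ with $\mathcal C_i$ nonempty, Lemma VII.2 gives $\dim\mathcal C_i+i\le\dim\mathcal I<nN$. The part of $\mathcal X$ over such a $\mathcal C_i$ therefore has dimension less than $nN+\sigma_1$. These finitely many parts cannot cover $\mathcal X$, so some pair in $\mathcal X$ lies over $\mathcal C_0$. ∎
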